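# On the amortised power of prior entanglement in two-way quantum communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Superdense coding lets parties with prior entanglement convey classical bits at half the usual cost. This factor of two is the standard example of what entanglement saves in communication complexity. We ask how much it saves when many instances of a function are computed together, with qubits sent in both directions.

For every Boolean function, partial or total, and every error probability $0<\epsilon<1/2$ per instance, we show that an arbitrary shared state lowers the amortised communication by at most $7/2$ qubits per instance. As the error tends to zero, the saving is at most one qubit. In particular, every Boolean function of $n$-bit inputs can be computed with vanishing error, and no entanglement, at an amortised cost of at most $n/2+1$ qubits. Yet for almost all such functions a single instance needs $n-O(1)$ qubits. For functions with $d$ values and vanishing error, we show that entanglement saves at most a factor of $2-2/d$, up to one additive qubit. This factor is optimal for every $d$.

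## 1. Introduction

Suppose that Alice and Bob are connected by a quantum channel. To convey $n$ classical bits they must exchange $n$ qubits [18]. If they share entanglement beforehand, superdense coding [5] brings the cost down to $n/2$, and Nayak and Salzman [19] determined the optimal cost for every probability of error. Their work was prompted by a broader question: can prior entanglement save more than this factor of two, apart from the logarithmic term that shared randomness saves?

For a single instance of a problem, much larger savings are now known. Hasegawa, Le Gall and Modanese [15] obtained them for relations. Anselm, Kundu, Lalonde and Nayak [3] obtained them for one-way protocols computing a total Boolean function.

We study the question for two-way protocols in the *amortised* setting [13]. Let $\bar Q_\epsilon(f)$ be the number of qubits per instance needed to compute a large number of instances of $f$, each with error at most $\epsilon$. Let $\bar Q^*_\epsilon(f)$ be the same quantity with arbitrary prior entanglement. We write $\bar Q(f)$ and $\bar Q^*(f)$ for their limits as $\epsilon$ decreases to $0$. Assisted rates of this kind are the subject of quantum information complexity [20], which treats entanglement as free.

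One might expect superdense coding to separate the two rates by a factor of two. For Boolean functions, they differ only by an additive constant.

**Theorem 1.1.** *For every partial or total Boolean function $f$ on a finite domain, and every $0<\epsilon<1/2$,*
$$\bar Q^*_\epsilon(f)\;\le\;\bar Q_\epsilon(f)\;\le\;\bar Q^*_\epsilon(f)+\tfrac72 .$$

The factor of two returns gradually as the number of possible answers grows. Let $H$ denote binary entropy.

**Theorem 1.2.** *For every partial or total function $f$ on a finite domain with values in $\mathbb Z_d$, $d\ge2$,*
$$\bar Q(f)\;\le\;\Big(2-\frac2d\Big)\,\bar Q^*(f)+H(1/d).$$

The factor $2-2/d$ is optimal. In the index function $\mathrm{IND}_{n,d}$, Alice holds $x\in\{0,1\}^n$, Bob holds a table $y:\{0,1\}^n\to\mathbb Z_d$, and the answer is $y(x)$. For $0\le\epsilon\le1-1/d$, put
$$\gamma_d(\epsilon)=\Big(\sqrt{(1-\epsilon)(1-1/d)}-\sqrt{\epsilon/d}\Big)^2 .$$

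**Theorem 1.3.** *Let $2\le d\le 2^n$, $0\le\epsilon<1-1/d$ and $k\ge1$. Any protocol without prior entanglement that computes $k$ instances of $\mathrm{IND}_{n,d}$, each with error at most $\epsilon$, exchanges at least*
$$k\,\big(\gamma_d(\epsilon)\,n-10\log n-7\big)$$
*qubits. Conversely, $\bar Q_\epsilon(\mathrm{IND}_{n,d})\le\gamma_d(\epsilon)\,n+1$ if $\epsilon>0$.*

Since $\gamma_d(0)=1-1/d$ and $\bar Q^*(\mathrm{IND}_{n,d})\le n/2$, the ratio $\bar Q/\bar Q^*$ for this function tends to $2-2/d$ as $n$ grows.

The closest earlier result we know of is due to Buhrman and de Wolf [10, Theorem 2 and Corollary 3]. They observed that an *exact* protocol can be run backwards to recover its EPR pairs, which can then be reused. Thus EPR pairs save at most a factor of two in amortised exact communication. Our results remove this factor for Boolean functions and determine it for larger alphabets. They also apply to protocols that err, for which running backwards does not restore the shared state.

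**Remark.** Both amortisation and a positive error are needed in Theorem 1.1 (Section 5.2). Our simulation is interactive even if the given protocol is one-way, and the number of instances it needs depends on the size of the shared state. We do not claim that the additive terms are optimal. Some such term is needed, since for the one-bit function $f(x,y)=x$ we have $\bar Q=1$ and $\bar Q^*=1/2$.

The upper bounds rest on a cancellation. Running a protocol forwards and backwards doubles its cost, but turns it into a quantum oracle for the answer, as in the work of Cleve, van Dam, Nielsen and Tapp [11]. By van Dam's oracle interrogation [12], about $k/2$ oracle calls reveal $k$ bits. The two factors of two cancel.

To keep the shared state intact over many calls, we remove errors by distributed quantum search, following ideas from [8, 9]. For constant error the cost of this repair must be computed with the sharp leading constant. There we charge each query in proportion to its squared amplitude, as Belovs and Yolcu [4] do in query complexity. The resulting constant is the one in Ambainis's adversary bound [2].

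Boneh and Zhandry [6] extended oracle interrogation to $d$ values and showed it optimal among query algorithms. Theorem 1.3 shows that general communication protocols do no better, up to lower-order terms. Like the privacy trade-off of Jain, Radhakrishnan and Sen [16], it is proved by running the protocol on a superposition of inputs.

### 1.1 Organisation of the paper

Section 2 describes the model and the results we quote. Section 3 proves Theorem 1.2, beginning with a special case that shows the main idea. Section 4 extends the simulation to constant error and gives two consequences. Section 5 contains the lower bounds.

## 2. Preliminaries

### 2.1 The communication model

We use Yao's model [24]. Alice and Bob alternately apply local unitary operations, which may depend on their inputs, and send qubits. The direction and length of each message are fixed in advance. Bob produces the answers. Intermediate measurements may be postponed to the end.

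In an *assisted* protocol the players begin with a finite-dimensional pure state that is independent of the inputs. In an *unassisted* protocol they share neither entanglement nor randomness.

Throughout, $f$ maps a nonempty subset of $\{0,1\}^n\times Y$ to $\mathbb Z_d$, with $Y$ finite. A protocol for $k$ instances has *error $\epsilon$ per instance* if, for all $k$-tuples of valid inputs and all $i$, its $i$th answer is wrong with probability at most $\epsilon$.

The least cost of such a protocol is subadditive in $k$. The cost divided by $k$ therefore converges to its infimum, which is $\bar Q_\epsilon(f)$ or $\bar Q^*_\epsilon(f)$ according to the model. Both rates are at most $n$ and are non-increasing in $\epsilon$, so the limits $\bar Q(f)$ and $\bar Q^*(f)$ exist.

### 2.2 Miscellanea

We write $\log$ for the binary logarithm, $S$ for von Neumann entropy, and $\omega=e^{2\pi i/d}$. The function $\gamma=\gamma_d(\epsilon)$ is continuous and decreasing in $\epsilon$. Expanding the squares gives
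$$\sqrt{1-\gamma}=\sqrt{(1-\epsilon)/d}+\sqrt{\epsilon(1-1/d)},\tag{1}$$
$$\sqrt{1-\epsilon}=\sqrt{(1-\gamma)/d}+\sqrt{\gamma(1-1/d)}.\tag{2}$$

Besides Hoeffding's inequality and basic properties of entropy, we use four results.

**Theorem 2.1** (Yao [24], Kremer [17]). *The final state of an unassisted protocol with $m$ qubits of communication has the form $\sum_{v\in\{0,1\}^m}|a_v(x)\rangle_A|b_v(y)\rangle_B$, for some unnormalised vectors $a_v(x)$, $b_v(y)$.*

**Theorem 2.2** (Exact search [7]). *For $1\le t\le M$ there is a quantum algorithm with $O(\sqrt M)$ queries that finds a marked item with certainty whenever exactly $t$ of $M$ items are marked.*

**Theorem 2.3** (Tropp [21, Theorem 1.3]). *Let $X_j$ be independent random Hermitian $D\times D$ matrices with mean zero. Suppose $X_j^2\le A_j^2$ for fixed Hermitian $A_j$, and $\|\sum_jA_j^2\|\le V$. Then $\Pr[\|\sum_jX_j\|\ge t]\le 2D\,e^{-t^2/(8V)}$.*

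**Theorem 2.4** (Warren [22]). *A list of $M$ real polynomials of degree at most $g$ in $v\le M$ variables takes at most $(4egM/v)^v$ sign patterns with no zero entry.*

## 3. Bounds for vanishing error

### 3.1 Reusing EPR pairs

We first treat the assisted protocol in which Alice sends her whole input by superdense coding. It makes no errors, so the argument is short.

**Theorem 3.1.** *For any Boolean $f$, there is an unassisted protocol that answers all of $k$ instances correctly with probability at least $2/3$, using*
$$2\lceil n/2\rceil\,\lceil k/2+\sqrt k\,\rceil+2k+\lceil n/2\rceil$$
*qubits.*

*Proof.* Let $z\in\{0,1\}^k$ be the string of answers, and let $t=\lceil k/2+\sqrt k\rceil$. Bob creates $\lceil n/2\rceil$ EPR pairs and sends half of each to Alice. He prepares the uniform superposition over strings $s\in\{0,1\}^k$ of weight at most $t$, and sends her a copy of $s$ in the standard basis.

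They then perform $t$ steps. Step $j$ treats the $j$th index $i$ with $s_i=1$. Alice sends $x_i$ by superdense coding, Bob applies the phase $(-1)^{z_i}$, and they reverse the transmission. If there is no such index, they do the same with $i=1$ and omit the phase. Each step costs $2\lceil n/2\rceil$ qubits and restores the EPR pairs exactly.

Alice returns her copy of $s$, and Bob erases it. He now holds a state proportional to $\sum_{|s|\le t}(-1)^{s\cdot z}|s\rangle$. A measurement in the Hadamard basis gives $z$ with probability equal to the fraction of strings of weight at most $t$. This is at least $1-e^{-2}$. ∎

### 3.2 Reusing general prior entanglement

A general protocol presents a difficulty. Its shared state may be so large that the cost of distributing it is recovered only after very many uses. The error must be small enough for the state to survive all of them. But a protocol with smaller error might need a still larger state.

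The next lemma reduces the error while keeping the entanglement per instance bounded. In Sections 3 and 4, asymptotic notation may depend on $f$ and on the other fixed parameters.

**Lemma 3.2.** *Let $R>\bar Q^*(f)$. For all large $L$ there is an assisted protocol for $L$ instances that exchanges $RL+o(L)$ qubits, uses a shared state of $O(L)$ qubits, and answers all instances correctly with probability at least $1-1/L$.*

*Proof.* Consider a protocol for $\ell$ instances with error $\epsilon$ per instance. Arrange $M\ell$ instances in $M$ rows, and run the protocol on each row with a fresh copy of its shared state. Within a column the errors are independent. So a column contains three or more wrong answers with probability at most $(M\epsilon)^3$.

Bob now repairs each column. He can ask in superposition whether the answer in row $j$ is wrong, at a cost of $O(n+\log M)$ qubits. To do so, he has Alice write her $j$th input into a blank register, compares his answer with the value of $f$, and has her erase the register.

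He runs the search of Theorem 2.2 with $t=2$, obtains Alice's input for the row it returns, and recomputes that answer. He then does the same with $t=1$. If the column had at most two wrong answers, it now has none. The new protocol has error $(M\epsilon)^3$ per instance. It uses $O((n+\log M)/\sqrt M)$ more qubits per instance, with an absolute implied constant, and the same entanglement per instance.

We iterate this step with $M_{j+1}=M_j^2$. Let $\eta=(R-\bar Q^*(f))/2$. Choose $M_0\ge2$ so large that the extra costs, summed over all $j$, are at most $\eta$. Then choose a protocol $\mathcal P_0$, for some number $\ell_0$ of instances, with error $M_0^{-6}$ per instance and at most $\bar Q^*(f)+\eta$ qubits per instance.

After $j$ steps we have a protocol $\mathcal P_j$ for $\ell_j=\ell_0M_j/M_0$ instances. It uses at most $R$ qubits per instance. Its error per instance is at most $M_j^{-6}$, because $(M_j^{-5})^3\le M_{j+1}^{-6}$.

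Given a large $L$, choose $j$ with $L^{1/3}\le M_j<L^{2/3}$. Run $\lceil L/\ell_j\rceil$ copies of $\mathcal P_j$, padding with a fixed valid instance. The cost is at most $R(L+\ell_j)=RL+o(L)$. The probability of any error is at most $LM_j^{-6}\le1/L$. ∎

We next turn these protocols into a phase oracle that returns its entanglement.

**Lemma 3.3.** *Let $R>\bar Q^*(f)$ and $0<\gamma<1$. For all large $b$ there are a state $|\Gamma\rangle$, consisting of $O(b)$ shared qubits and blank local workspace, and a unitary protocol with*
$$(2\gamma R+H(\gamma))\,b+o(b)$$
*qubits of communication, with the following property.*

*Let $z\in\mathbb Z_d^b$ be the answers to $b$ given instances. Suppose Bob holds a product state $\sum_s\alpha_s|s\rangle$ of $b$ $d$-level systems, in which the expected number of nonzero entries of $s$ is at most $\gamma b$. Then the protocol maps $\sum_s\alpha_s|s\rangle|\Gamma\rangle$ to within Euclidean distance $O(b^{-1/2})$ of*
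$$\sum_s\alpha_s\,\omega^{s\cdot z}|s\rangle|\Gamma\rangle .$$

*Proof.* Let $L=\lceil\gamma b+b^{2/3}\rceil$. Call $s$ *light* if it has at most $L$ nonzero entries. For every $s$ fix a set $J(s)$ of $L$ indices, which contains the support of $s$ if $s$ is light. Such a set is described by $h=\lceil\log\binom bL\rceil=H(\gamma)b+o(b)$ bits.

The state $|\Gamma\rangle$ comprises $\lceil h/2\rceil$ EPR pairs and the initial state of the protocol from Lemma 3.2. The players perform the following steps, with no measurement.

1. Bob conveys $J(s)$ to Alice by superdense coding, with his encoding controlled on $s$. This is the coherent use of superdense coding described by Harrow [14].
2. They run the protocol of Lemma 3.2 on the instances in $J(s)$, producing answers $a_i$.
3. Bob applies the phase $\omega^{\sum_{i\in J(s)}s_ia_i}$.
4. They reverse step 2 and then step 1.

The schedule of messages does not depend on $s$. The cost is $2\lceil h/2\rceil+2RL+o(L)$, as required.

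Fix a light $s$. After step 2, the component of the state in which some answer is wrong has norm at most $L^{-1/2}$. On the rest of the state, step 3 is multiplication by $\omega^{s\cdot z}$. Hence the final state is within $2L^{-1/2}$ of $\omega^{s\cdot z}|s\rangle|\Gamma\rangle$. For any other $s$ the distance is at most $2$.

Every step preserves $s$, so the error vectors for different $s$ are orthogonal. By Hoeffding's inequality, the strings that are not light have total probability at most $e^{-2b^{1/3}}$. The squared distance is thus at most $4/L+4e^{-2b^{1/3}}$. ∎

**Theorem 3.4.** *Let $R>\bar Q^*(f)$, $0\le\epsilon<1-1/d$ and $\gamma=\gamma_d(\epsilon)$. There are unassisted protocols for $k$ instances with $(2\gamma R+H(\gamma))k+o(k)$ qubits and error $\epsilon+o(1)$ per instance. If $\epsilon=0$, all answers are correct with probability $1-o(1)$.*

*Proof.* Divide the instances into $r=\lceil k/b\rceil$ blocks of size $b=\lceil k^{3/4}\rceil$, padding the last. Bob prepares the shared part of $|\Gamma\rangle$ and sends Alice her portion, at a cost of $O(b)=o(k)$. For each instance he prepares
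$$\sqrt{1-\gamma}\,|0\rangle+\sqrt{\frac{\gamma}{d-1}}\sum_{s\ne0}|s\rangle .$$
They apply Lemma 3.3 to the blocks in turn, reusing the registers that hold $|\Gamma\rangle$. This has the stated cost. By unitarity and the triangle inequality, the final state is within $O(rb^{-1/2})=O(k^{-1/8})$ of the state in which every phase was applied exactly.

Bob measures each system in the Fourier basis. In the ideal state, the correct answer has amplitude
$$\frac{\sqrt{1-\gamma}+\sqrt{\gamma(d-1)}}{\sqrt d}=\sqrt{1-\epsilon},$$
by equation (2). ∎

Taking $\epsilon=0$ and letting $R$ decrease to $\bar Q^*(f)$ proves **Theorem 1.2**.

For $0<\epsilon<1-1/d$, we apply Theorem 3.4 with a slightly smaller error and use the continuity of $\gamma_d$. This gives
$$\bar Q_\epsilon(f)\le2\gamma_d(\epsilon)\,\bar Q^*(f)+H(\gamma_d(\epsilon)).\tag{3}$$
Since $\bar Q^*(f)\le n/2$, inequality (3) contains the upper bound in Theorem 1.3.

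## 4. Extension to bounded error

### 4.1 The main lemma

In this section $f$ is Boolean, $0<\epsilon<1/2$, and $F=2\sqrt{\epsilon(1-\epsilon)}$. Then $2\gamma_2(\epsilon)=1-F$, so (3) gives
$$\bar Q_\epsilon(f)\le(1-F)\,\bar Q^*(f)+1.\tag{4}$$
It remains to show that assisted protocols with error $\epsilon$ cannot do much better. We do so by correcting their errors at a cost of about $F\bar Q^*(f)$ per instance.

The correction uses one qubit per instance. This qubit is reflected repeatedly if the tentative answer is wrong, and is left alone otherwise. Define $\lambda>0$ by $\tanh\lambda=F$, and put
$$c_j=\tanh(j\lambda),\qquad m_j=\tfrac F2\,(c_j-c_{j-1}).$$

**Lemma 4.1.** *Let $j\ge1$, and let $\phi_0,\phi_1$ be unit vectors in $\mathbb R^2$ with inner product $c_j$. There is a unit vector $v\in\mathbb R^2$ such that*
$$\langle v|\phi_0\rangle^2=\frac{m_j}{2(1-\epsilon)},\qquad\langle v|\phi_1\rangle^2=\frac{m_j}{2\epsilon},\qquad\langle\phi_0|\big(I-2|v\rangle\langle v|\big)|\phi_1\rangle=c_{j-1}.$$

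*Proof.* Write $c=c_j$. As $0<c<1$, the vectors $\phi_0,\phi_1$ form a basis. Define $v$ by the first two conditions, taking both inner products $p,q$ positive. Then $p^2+q^2=2m_j/F^2$ and $2pq=2m_j/F=c-c_{j-1}$. The latter identity is the third condition.

The subtraction formula for $\tanh$ gives $c_{j-1}=(c-F)/(1-Fc)$. Hence $2m_j/F=F(1-c^2)/(1-Fc)$, and
$$\|v\|^2=\frac{p^2+q^2-2pqc}{1-c^2}=\frac{2m_j}{F^2}\cdot\frac{1-Fc}{1-c^2}=1 .\qquad∎$$

**Lemma 4.2.** $(1-F)\,\bar Q^*(f)\le\bar Q^*_\epsilon(f)+\frac52$.

*Proof.* Let $\mathcal P$ be an assisted protocol for $\ell$ instances, with $R_0\ell$ qubits and error strictly below $\epsilon$ per instance. We show that $(1-F)\bar Q^*(f)\le R_0+5/2$. The lemma follows by applying this with a slightly larger $\epsilon$, since $F$ is continuous.

Fix $R>\bar Q^*(f)$ and an integer $t\ge1$. Given $b$ instances, with $b$ a large multiple of $\ell$, run $\mathcal P$ independently $b/\ell$ times. Let $w_i=1$ if the $i$th tentative answer is wrong, and $w_i=0$ otherwise. With probability $1-o(1)$, at most $\epsilon b$ answers are wrong. Condition on tentative answers for which this holds.

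Bob knows the tentative answers, so he can locally convert the phase $(-1)^{s\cdot z}$ of Lemma 3.3 into $(-1)^{s\cdot w}$. Suppose he holds one qubit per instance. After a change of basis, that lemma lets him apply $I-2|v\rangle\langle v|$ to exactly those qubits with $w_i=1$, for any unit vector $v$ he chooses. The parameter $\gamma$ in the lemma need only bound the average probability of finding a qubit in state $v$.

He starts every qubit in $|0\rangle$. At each stage of the ideal process, qubit $i$ is in a state $\phi_{w_i}$, where $\phi_0=|0\rangle$ and $\phi_1$ is known in advance. The joint state is a product, as Lemma 3.3 requires.

- He first uses a real $v$ with $\langle v|0\rangle^2=\mu$, where $\mu=(1-c_t)/2$. We may take $\gamma=\mu$. Afterwards $\langle\phi_0|\phi_1\rangle=c_t$.
- For $j=t,\dots,1$ he uses the vector from Lemma 4.1. At most a fraction $\epsilon<1/2$ of the qubits are in state $\phi_1$. So the average probability of $v$ is at most $(1-\epsilon)\frac{m_j}{2(1-\epsilon)}+\epsilon\frac{m_j}{2\epsilon}=m_j$, and we may take $\gamma=m_j$.

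At the end $\langle\phi_0|\phi_1\rangle=c_0=0$, so a measurement reveals $w$. The actual state is within $O(b^{-1/2})$ of the ideal one, because $t$ is fixed. Bob therefore learns every answer with probability $1-o(1)$, and
$$\bar Q^*(f)\le R_0+2\mu R+H(\mu)+\sum_{j=1}^t\big(2m_jR+H(m_j)\big).$$
Let $t\to\infty$ and $R\to\bar Q^*(f)$. Since $\mu\to0$ and $\sum_jm_j=F/2$, we get
$$(1-F)\,\bar Q^*(f)\le R_0+\sum_{j\ge1}H(m_j).$$

To bound the sum, note that $\pi_j=c_j-c_{j-1}$ is a probability distribution on the positive integers. As $\lambda\ge F$, its mean is
$$\sum_{j\ge0}(1-c_j)\le1+\int_0^\infty(1-\tanh\lambda u)\,du=1+\frac{\ln2}{\lambda}\le\frac2F .$$
By comparison with the geometric distribution, its entropy is at most $\log(2e/F)$. Using $H(m)\le m\log(e/m)$, we obtain
$$\sum_jH(m_j)\le\frac F2\Big(\log\frac{2e}F+\sum_j\pi_j\log\frac1{\pi_j}\Big)\le F\log\frac{2e}F\le\log(2e)<\frac52 .\qquad∎$$

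### 4.2 Implications for communication problems

*Proof of Theorem 1.1.* The first inequality is immediate. The second follows from (4) and Lemma 4.2. ∎

A first consequence is that, in amortised Boolean computation, one qubit does the work of two classical bits even without entanglement.

**Corollary 4.3.** *Suppose a classical public-coin protocol, with a fixed schedule of messages, computes $\ell$ instances of a Boolean function $f$ using $C\ell$ bits, with error $0<\epsilon<1/2$ per instance. Then $\bar Q_\epsilon(f)\le C/2+7/2$.*

*Proof.* Run two copies side by side. Take the public coins from a shared state, and send each pair of bits as one qubit by superdense coding. This gives $\bar Q^*_\epsilon(f)\le C/2$, and Theorem 1.1 applies. ∎

If only the parity of the answers is wanted, the additive term disappears in the limit of small error. Let $f^{\oplus k}$ be the parity of $k$ instances of $f$. Let $Q_\epsilon$ and $Q^*_\epsilon$ denote the usual single-instance complexities, without and with entanglement.

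**Corollary 4.4.** *For every Boolean $f$,*
$$\lim_{\epsilon\downarrow0}\,\limsup_{k\to\infty}\frac{Q_\epsilon(f^{\oplus k})}k=\lim_{\epsilon\downarrow0}\,\limsup_{k\to\infty}\frac{Q^*_\epsilon(f^{\oplus k})}k .$$

*Proof.* Let $g=f^{\oplus\ell}$. To compute $f^{\oplus k}$, compute $\lfloor k/\ell\rfloor$ instances of $g$ by Theorem 3.4 with $\epsilon=0$, and let Alice send her remaining inputs. The left side is therefore at most $(\bar Q^*(g)+1)/\ell$. By Lemma 4.2, for every $0<\epsilon<1/2$ this is at most
$$\frac1\ell\Big(\frac{Q^*_\epsilon(g)+5/2}{1-F}+1\Big).$$
Let $\ell\to\infty$ and then $\epsilon\to0$. The reverse inequality is immediate. ∎

## 5. Bounds for unassisted communication

### 5.1 Many instances of the index function

We run the protocol on a uniform superposition of inputs. If little is communicated, Alice's state retains much of its coherence between different indices. Lemma 5.1 detects this coherence with a test that has small overlap with each individual index. Such a test is nearly uncorrelated with Bob's random table, and this limits the probability of a correct answer.

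**Lemma 5.1.** *Let $P_u$, for $u\in\{0,1\}^n$, be orthogonal projections that sum to $I$, and let $\Delta(A)=\sum_uP_uAP_u$. Let $\sigma$ be a state, and let $2\le K\le2^{n/2}$. There is an operator $0\le T\le I$ with $P_uTP_u\le I/K$ for all $u$, such that*
$$S(\Delta(\sigma))-S(\sigma)\le n\Big(\mathrm{Tr}\,\sigma T+\frac2{\sqrt K}\Big)+2\log K .$$

*Proof.* Let $N=2^n$ and $\tau=\Delta(\sigma)$. The state $\tau$ is an average of $N$ unitary conjugates of $\sigma$, one of which is $\sigma$ itself. Hence $\sigma\le N\tau$. Logarithms below are taken on the support of $\tau$.

Let $\Theta$ be the positive part of $\sigma-K^2\tau$, let $T_0$ be the projection onto its support, and let $\theta=\mathrm{Tr}\,\Theta$. Then
$$\mathrm{Tr}\,\sigma T_0\ge\theta,\qquad\mathrm{Tr}\,\tau T_0\le K^{-2}.\tag{5}$$

We first bound the entropy difference in terms of $\theta$. For $0\le t\le1$, put $A_t=K^2\tau+t\Theta$. We have $\sigma\le A_1$, and so for $t>0$,
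$$\sigma\le\min\{N/K^2,\,1/t\}\,A_t .$$
The derivative of $\ln A_t$ is $\mathcal D_t(\Theta)$, where
$$\mathcal D_t(B)=\int_0^\infty(A_t+r)^{-1}B\,(A_t+r)^{-1}\,dr .$$
This map is positive, is self-adjoint for the trace inner product, and sends $A_t$ to $I$. By operator monotonicity of the logarithm,
$$\begin{aligned}\mathrm{Tr}\,\sigma(\ln\sigma-\ln\tau)&\le2\ln K+\mathrm{Tr}\,\sigma(\ln A_1-\ln A_0)\\&=2\ln K+\int_0^1\mathrm{Tr}\,\Theta\,\mathcal D_t(\sigma)\,dt\\&\le2\ln K+\theta\int_0^1\min\{N/K^2,1/t\}\,dt\\&=2\ln K+\theta\big(1+\ln(N/K^2)\big)\;\le\;2\ln K+\theta\ln N .\end{aligned}$$
Since $\ln\tau$ commutes with every $P_u$, we have $\mathrm{Tr}\,\sigma\ln\tau=\mathrm{Tr}\,\tau\ln\tau$. Thus $S(\tau)-S(\sigma)\le2\log K+\theta n$.

We now construct $T$. Let $G$ be the projection onto the eigenspaces of $\Delta(T_0)$ with eigenvalue at most $1/K$, and put $T=GT_0G$. As $G$ commutes with each $P_u$,
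$$P_uTP_u=P_uG\,\Delta(T_0)\,GP_u\le I/K .$$
Moreover $I-G\le K\Delta(T_0)$, so (5) gives $\mathrm{Tr}\,\sigma(I-G)\le K\,\mathrm{Tr}\,\tau T_0\le1/K$. For a purification $\psi$ of $\sigma$, it follows that $\|T_0G\psi\|\ge\|T_0\psi\|-K^{-1/2}$. Hence $\mathrm{Tr}\,\sigma T\ge\theta-2/\sqrt K$, which proves the lemma. ∎

*Proof of Theorem 1.3.* Only the lower bound remains. Suppose the protocol exchanges $m$ qubits. We may assume that $m\le kn$ and $n>10\log n+7$. Since $\gamma_d$ is decreasing, we may also replace $\epsilon$ by the error averaged over the $k$ instances and over uniformly random inputs. Put $K=n^5$.

Give each player the uniform superposition over their inputs, and let $\Psi$ be the final joint state. The input registers are used only as controls. By Theorem 2.1, $\Psi$ has Schmidt rank at most $2^m$. By the same theorem, Alice can finish by compressing her workspace to dimension at most $2^m$, controlled on her input. Her whole space then has dimension at most $2^{2kn}$.

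Let $\sigma$ be Alice's reduced state. Let $P_{i,u}$ project onto $x_i=u$, and let $\Delta_i(A)=\sum_uP_{i,u}AP_{i,u}$.

*Step 1: little communication leaves much coherence.* Let $B$ denote all of Bob's registers, and let $X_i$ be the result of measuring Alice's $i$th input. The joint state remains pure given the outcome of this measurement, and the outcome is uniform. Hence
$$I(X_i:B)=n-\big(S(\Delta_i(\sigma))-S(\sigma)\big).$$
The $X_i$ are independent, so $\sum_iI(X_i:B)\le I(X_1\dots X_k:B)\le S(B)\le m$.

Let $T_i$ be the operator given by Lemma 5.1 for $\Delta_i$, and put $q=\frac1k\sum_i\mathrm{Tr}\,\sigma T_i$. Summing the bound of that lemma over $i$ gives
$$m/k\;\ge\;(1-q)\,n-10\log n-1.\tag{6}$$

*Step 2: the tests are nearly uncorrelated with the tables.* For tables $y=(y_1,\dots,y_k)$, the projection onto a correct $i$th answer is
$$\Pi_i(y)=\sum_uP_{i,u}\otimes|y_i(u)\rangle\langle y_i(u)|,$$
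where the second factor acts on Bob's $i$th answer register. Consider
$$W(y)=\sum_iT_i\Big(\Pi_i(y)-\frac Id\Big)T_i=\sum_{i,u}T_iP_{i,u}T_i\otimes\Big(|y_i(u)\rangle\langle y_i(u)|-\frac Id\Big).$$
This operator acts on Alice's space and the $k$ answer registers, of total dimension at most $2^{3kn}$.

The $T_i$ do not depend on $y$. So for uniform $y$, the terms of the last sum are independent with mean zero. The square of each term is at most $(T_iP_{i,u}T_i)^2\otimes I$. Also
$$\|T_iP_{i,u}T_i\|=\|P_{i,u}T_i^2P_{i,u}\|\le1/K,$$
and therefore $\sum_{i,u}(T_iP_{i,u}T_i)^2\le\sum_iT_i^2/K\le(k/K)I$. Theorem 2.3 gives
$$\Pr\big[\|W(y)\|\ge8k/n^2\big]\le2^{3kn+1}e^{-8kn}\le1/n^2 .$$
As $\|W(y)\|\le k$ always, we have $\mathbb E\|W(y)\|\le9k/n^2$.

*Step 3: coherence limits success.* Let $\Pi_i$ apply $\Pi_i(y)$ controlled on Bob's input. Then $\frac1k\sum_i\|\Pi_i\Psi\|^2=1-\epsilon$. Put $a=\frac1k\sum_i\|T_i\Psi\|^2$, so that $a\le q$. Bob's input is uniformly distributed in $\Psi$, so Step 2 gives
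$$\frac1k\sum_i\|\Pi_iT_i\Psi\|^2=\frac ad+\eta,\qquad\frac1k\sum_i\|(I-\Pi_i)T_i\Psi\|^2=\Big(1-\frac1d\Big)a-\eta,$$
for some $|\eta|\le9/n^2$.

Split each inner product $\langle\Psi|T_i|\Psi\rangle$ according to $\Pi_i$ and $I-\Pi_i$. The Cauchy–Schwarz inequality and equation (1) give, with $\gamma=\gamma_d(\epsilon)$,
$$\begin{aligned}q&\le\sqrt{1-\epsilon}\,\sqrt{a/d+\eta}+\sqrt\epsilon\,\sqrt{(1-1/d)a-\eta}\\&\le\sqrt{(1-\gamma)q}+\sqrt{|\eta|}\;\le\;\frac{1-\gamma+q}2+\frac3n .\end{aligned}$$
Thus $1-q\ge\gamma-6/n$. Substituting this in (6) completes the proof. ∎

### 5.2 A single instance

Finally, we show that for a single instance of a typical function, entanglement does save the factor of two. The proof combines a random projection, as used by de Wolf [23], with the counting method of Alon, Frankl and Rödl [1].

**Theorem 5.2.** *There is an absolute constant $C$ such that all but an $o(1)$ fraction of the functions $f:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$ have $Q_{1/3}(f)>n-C$.*

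*Proof.* Let $N=2^n$, and suppose $f$ has an unassisted protocol with $m=n-C$ qubits and error $1/3$. By Theorem 2.1, the accepting part of its final state has the form $\sum_v|a_v(x)\rangle|b_v(y)\rangle$. Its squared norm $p$ is the probability of acceptance. Take independent standard complex Gaussian vectors $g,h$, and define
$$M(x,y)=\sum_{v\in\{0,1\}^m}\langle g|a_v(x)\rangle\langle h|b_v(y)\rangle .$$
The matrix $M$ has rank at most $2^m$.

By the Schmidt decomposition, each entry is distributed as $\sum_j\sqrt{p_j}\,g_jh_j$ with $\sum_jp_j=p$. Hence $\mathbb E|M(x,y)|^2=p$ and $\mathbb E|M(x,y)|^4\le4$.

Choose $r$ uniformly in $[0,6]$, and let $E(x,y)$ be the indicator of $|M(x,y)|^2>r$. Its expectation is $\frac16\mathbb E\min\{|M(x,y)|^2,6\}$. Since $t-t^2/24\le\min\{t,6\}\le t$, this is at least $1/12$ when $f(x,y)=1$, and at most $1/18$ when $f(x,y)=0$. So some choice of $g,h,r$ has $|M(x,y)|^2\ne r$ for all $x,y$, and satisfies
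$$\sum_{x,y}\big(2f(x,y)-1\big)\Big(E(x,y)-\frac5{72}\Big)\ge\frac{N^2}{72}.\tag{7}$$

The matrix $E$ records the signs of $N^2$ polynomials of degree four in $4N2^m+1$ real variables. By Theorem 2.4, there are at most $\exp(O(C2^{-C})N^2)$ possibilities for it. For any fixed $E$, a random $f$ satisfies (7) with probability at most $\exp(-N^2/(2\cdot72^2))$. For a large enough constant $C$, the union bound completes the proof. ∎

Thus almost every Boolean function needs $n-O(1)$ qubits for one instance. It needs at most $\lceil n/2\rceil$ qubits with entanglement, and at most $n/2+1$ qubits per instance for many instances without entanglement.

**Remark.** The same projection shows why some error must be allowed; this is the argument of [23]. Take an exact unassisted protocol for $k$ instances of Equality, and accept when all answers are $1$. With probability one, $M$ is diagonal with nonzero diagonal entries, so $m\ge kn$. With entanglement, $\lceil kn/2\rceil$ qubits suffice. The factor of two of Buhrman and de Wolf is therefore optimal for exact protocols, even for Boolean functions.

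## References

[1] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

[2] A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.* 64, 2002.

[3] R. Anselm, S. Kundu, O. Lalonde, A. Nayak. An exponential separation between entanglement-assisted and unassisted one-way quantum communication. arXiv:2610.02099, 2026.

[4] A. Belovs, D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.

[5] C. H. Bennett, S. J. Wiesner. Communication via one- and two-particle operators on Einstein–Podolsky–Rosen states. *Phys. Rev. Lett.* 69, 1992.

[6] D. Boneh, M. Zhandry. Quantum-secure message authentication codes. *Eurocrypt*, 2013.

[7] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.

[8] H. Buhrman, R. Cleve, A. Wigderson. Quantum vs. classical communication and computation. *STOC*, 1998.

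[9] H. Buhrman, I. Newman, H. Röhrig, R. de Wolf. Robust polynomials and quantum algorithms. *Theory Comput. Syst.* 40, 2007.

[10] H. Buhrman, R. de Wolf. Communication complexity lower bounds by polynomials. *CCC*, 2001. arXiv:cs/9910010.

[11] R. Cleve, W. van Dam, M. Nielsen, A. Tapp. Quantum entanglement and the communication complexity of the inner product function. arXiv:quant-ph/9708019.

[12] W. van Dam. Quantum oracle interrogation: getting all information for almost half the price. *FOCS*, 1998.

[13] T. Feder, E. Kushilevitz, M. Naor, N. Nisan. Amortized communication complexity. *SIAM J. Comput.* 24, 1995.

[14] A. Harrow. Coherent communication of classical messages. *Phys. Rev. Lett.* 92, 2004.

[15] A. Hasegawa, F. Le Gall, A. Modanese. Maximum separation of quantum communication complexity with and without shared entanglement. arXiv:2505.16457, 2025.

[16] R. Jain, J. Radhakrishnan, P. Sen. Privacy and interaction in quantum communication complexity and a theorem about the relative entropy of quantum states. *FOCS*, 2002.

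[17] I. Kremer. *Quantum Communication*. Master's thesis, Hebrew University of Jerusalem, 1995.

[18] A. Nayak. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.

[19] A. Nayak, J. Salzman. On communication over an entanglement-assisted quantum channel. *STOC*, 2002.

[20] D. Touchette. Quantum information complexity. *STOC*, 2015.

[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[22] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

[23] R. de Wolf. Nondeterministic quantum query and communication complexities. *SIAM J. Comput.* 32, 2003.

[24] A. C.-C. Yao. Quantum circuit complexity. *FOCS*, 1993.
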